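\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,mdframed,tikz}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\MI}{\mathrm I}
\newcommand{\bb}{\bar\beta}
\newcommand{\bo}{\beta^{\circ}}
\newcommand{\sM}{\mathsf M}

\begin{document}
\title{High-dimensional online learning under drift:\\ A memory staircase, and when the Hessian is the right summary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online estimators for sparse generalized linear models commonly summarize the past by a gradient and a $p\times p$ Hessian. We determine when this is the right amount to keep. Suppose that $N$ observations arrive in batches whose regression coefficients lie within distance $\tau$ of a sparse pooled coefficient, with $\tau$ above the statistical error. For logistic regression, the number of bits needed to estimate the pooled coefficient at the full-data rate is, up to logarithmic factors,
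\[
\max_{r\ge1}\ \min\{p^{r+1},\ pN\tau^{2r}\}.
\]
For linear regression only the term $r=1$ appears. As the drift grows, the requirement climbs through plateaus at $p^2,p^3,\ldots$ until it reaches the size of the raw data. The lower bound holds for arbitrary randomized algorithms, with three well-specified batches, sub-Gaussian designs and strong signals. The upper bound combines higher-order asynchronous expansions with a sampled remainder. Consequently, the quadratic storage in the general theorem of Liu, Li, Yang and Yin (2026) is optimal up to logarithms. The drift tolerated with that storage can be raised to $(p/N)^{1/4}$, and no further.
\end{abstract}

\section{Introduction}
When data arrive faster than they can be stored, one would like to keep a short summary and still obtain the fit that the whole dataset would have given. Take logistic regression as an example, and let the observations in batch $j$ satisfy
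\[
\PP(Y_i=1\mid X_i)=\{1+\exp(-X_i\beta^{(j)})\}^{-1},\qquad X_i\in\R^{1\times p}.
\]
In a long stream, neither the covariate law nor $\beta^{(j)}$ need be constant. An offline analysis of all $N$ observations then estimates the minimizer $\bb$ of the pooled population loss. We assume that $\bb$ is $s$-sparse and that $\|\beta^{(j)}-\bb\|_2\le\tau$ for all $j$, and we call $\tau$ the drift. This study finds how much memory an online learner needs in order to estimate $\bb$ at the offline rate.

\subsection{Related work and contribution}
\paragraph{Storage of renewable methods}
Renewable estimation \citep{LS20,LHLH23} replaces past losses by quadratics. \citet{LLYY26} expand the score of each batch at that batch's own estimate, and combine this \emph{asynchronous decomposition} with iterative hard thresholding (AD-IHT). They obtain error bounds that do not diverge with the number of batches, and the oracle rate for strong signals. \citet{GPGL26} study the same surrogate with a lasso penalty. All these methods store $O(p^2)$ numbers.

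For identically distributed data, nearly linear memory suffices \citep{ANW12,SD15}. However, the general theorem of \citet{LLYY26} does not ask the batches to share a coefficient. It bounds the error by the \emph{cumulative} score at $\bb$, so it also applies when the batches pull in different directions.
\begin{mdframed}\itshape
\textbf{Question 1:} Does a guarantee of this kind require quadratic storage?
\end{mdframed}

\paragraph{Influence of early errors}
Under drift, the early expansion points can be at distance $\tau$ from $\bb$, however large the early batches are. For a non-quadratic loss they leave a Taylor remainder that is never revisited. \citet{LLYY26} limit this remainder by a \emph{progressive error control} assumption.
\begin{mdframed}\itshape
\textbf{Question 2:} How far can this assumption be relaxed with quadratic storage, and how much must be stored beyond that point?
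\end{mdframed}

\paragraph{Lower bounds on memory}
For stationary sparse regression, \citet{SD15} and \citet{BGMNW16} prove memory and communication bounds whose thresholds are linear in $p$. \citet{MMMRSW23} bound the dimension of oblivious sketches for sparse regression. Quadratic bounds are known for dense least squares and quadratic optimization \citep{CW09,AS15,DKS19,Xu26}.

For logistic loss, \citet{MSSW18} and \citet{DDK24} prove space bounds for approximating the loss on worst-case datasets. \citet{A26} shows that no finite Taylor jet determines exact logistic updates. That result concerns continuous summaries and gives no error floor. Closest in spirit, \citet{LMTU16} show that sampling is a space-optimal way to approximate high-order marginals of a database. To our knowledge, no earlier result determines memory as a function of drift, or identifies a regime in which a derivative tensor of order three or more is an optimal summary for estimation.

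\paragraph{Main contributions}
Theorem \ref{th:lower} gives one lower bound for each order $r\ge1$ of the Taylor expansion of the score. Theorem \ref{th:upper} analyzes a one-pass algorithm, introduced in Section \ref{sec:method}. Theorem \ref{th:stair} shows that the two meet, up to logarithms, on the staircase in Figure \ref{fig:stair}. In particular, every algorithm with the general guarantee of AD-IHT needs $\Omega(p^2/\log p)$ bits, even for least squares with $s=3$ (\textbf{Question 1}). For logistic regression, nearly quadratic storage suffices when $N\tau^4\lesssim p$. Past this point the requirement rises, and at constant drift it is essentially the size of the raw data (\textbf{Question 2}).

\begin{figure}[ht]\centering
\begin{tikzpicture}[x=5cm,y=1cm]
\draw[<->](-2.1,5.6)--(-2.1,0.5)--(0.2,0.5) node[right]{$\tau$};
\node[above] at (-2.1,5.6){bits};
\foreach \y/\t in {1/p,2/p^2,3/p^3,4/p^4,5/Np}{\node[left] at (-2.1,\y){$\t$};}
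\foreach \x/\t in {-2/p^{-2},-1.5/p^{-3/2},-0.75/p^{-3/4},-0.5/p^{-1/2},0/1}{\draw(\x,0.58)--(\x,0.42) node[below]{\footnotesize$\t$};}
\draw[red,very thick](-2,1)--(-1.5,2)--(-0.75,2)--(-0.5,3)--(-0.333,3)--(-0.167,4)--(-0.125,4)--(0,5);
\draw[blue,very thick,dashed](-0.75,2)--(0,2);
\node[above] at (-1.125,2){Hessian};
\node[red,left] at (-0.2,4.4){logistic};
\node[blue,below] at (-0.3,2){linear};
\end{tikzpicture}
\caption{Memory needed for the full-data rate when $N=p^4$ and $s$ is fixed. Both axes are logarithmic, and logarithmic factors are ignored. The two models agree up to $\tau=(p/N)^{1/4}$.}\label{fig:stair}
\end{figure}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ for the sub-exponential and sub-Gaussian norms. The support of $\bb$ is $\bar S$, and $\bb_{\min}=\min_{j\in\bar S}|\bb_j|$. Mutual information, in nats, is denoted by $\MI$. Throughout, $p\ge3$ and $\ell=\log(pN)$. Positive constants $c,C$ may change between occurrences. They depend only on the response family, the design constant $K$, and the fixed integers $r,q,\nu$ below. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide such constants.

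\section{Methodology}\label{sec:method}
\subsection{Preliminary}
Let $P_\zeta(dy)=e^{y\zeta-g(\zeta)}P_0(dy)$, $\zeta\in\R$, be a nondegenerate natural exponential family. The observations $(X_i,Y_i)$, $i\in[N]$, are independent, and $Y_i\mid X_i\sim P_{X_i\beta_i}$ for deterministic vectors $\beta_i$. Put
\[
f_i(\beta)=g(X_i\beta)-Y_iX_i\beta,\qquad G_i(\beta)=\E\nabla f_i(\beta),
\]
so that $G_i(\beta_i)=0$. The target $\bb$ solves $\sum_iG_i(\bb)=0$.

The observations arrive in consecutive batches of known sizes. An \emph{$m$-bit learner} carries a state in $\{0,1\}^m$ from one batch to the next. Each new state, and finally the output $\widehat\beta$, is an arbitrary measurable function of the previous state, the current batch, its index, and a random seed independent of the data. Only the state is charged.

\subsection{Revisit the asynchronous decomposition}
Let $N_b$ be the sample size after $b$ batches, and let $\alpha_b$ bound $\|\sum_{i\le N_b}\nabla f_i(\bb)\|_\infty$. Let $L_j$ be the constant in the quadratic bound on the Taylor remainder of the score of batch $j$. Theorem 1 of \citet{LLYY26} assumes restricted strong convexity and smoothness in each batch, together with the progressive error control condition
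\begin{equation}\label{eq:pec}
C\sum_{j\le b}sL_j\alpha_j^2/N_j^2\le\sqrt s\,\alpha_{b+1}\quad\text{for all }b .
\end{equation}
It concludes that the AD-IHT estimate after batch $b$ satisfies
\begin{equation}\label{eq:source}
\|\widehat\beta^{(b)}-\bb\|\le C\sqrt s\,\alpha_b/N_b .
\end{equation}

\paragraph{Limitation}
Consider three equal batches, the first of which has a score coordinate of order $N\tau$ at $\bb$. Then $\alpha_1\gtrsim N\tau$, and the value of $L_1$ used in their GLM analysis is at least of order $N$. For \eqref{eq:source} to give the full-data rate we need $\alpha_3\lesssim\sqrt{N\log p}$. Condition \eqref{eq:pec} then forces
\begin{equation}\label{eq:old}
N\tau^4\lesssim(\log p)/s .
\end{equation}

\subsection{Higher-order decomposition with a sampled remainder}
Fix an integer $q\ge0$, and let $\gamma_i$ be a pilot estimate available when observation $i$ arrives. Split its score as $\nabla f_i=\Theta_i+\Upsilon_i$, where
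\[
\Theta_i(\beta)=X_i^\top\Big[\sum_{j=0}^q\frac{g^{(j+1)}(X_i\gamma_i)}{j!}\{X_i(\beta-\gamma_i)\}^j-Y_i\Big].
\]
The polynomials $\Theta_i$ can be added coefficient by coefficient, although their centres differ. To account for the remainder, we draw an independent $\iota_i\sim\mathrm{Bernoulli}(\pi_i)$ and keep $(X_i,\gamma_i)$ when $\iota_i=1$. Then $\Theta_i+(\iota_i/\pi_i)\Upsilon_i$ is unbiased for $\nabla f_i$.

\paragraph{Storage}
The accumulated polynomial has $O(p^{q+1})$ coefficients. Once the pilot is within $O(\tau)$ of $\bb$, the remainder near $\bb$ has size about $\tau^{q+1}$. Sampling at a rate of about $\tau^{2q+2}$ keeps the added variance bounded, and costs about $pN\tau^{2q+2}$ numbers.

\begin{remark}
Polynomial summaries appear in \citet{HAB17}, and Taylor control variates for subsampled likelihoods in \citet{BDH17} and \citet{QKVT19}. We take the moving centres from \citet{LLYY26}. The analysis of entrywise thresholding follows their approach and that of \citet{N20}. Our point is that this combination has nearly optimal size among all summaries.
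\end{remark}

\subsection{Algorithm implementation}\label{sec:alg}
Let $\mathcal T_\lambda$ set to zero all entries of magnitude below $\lambda$. Let $\Pi$ be the projection onto $\mathbb B=\{\beta:\|\beta\|\le K\}$, and define
\[
\mathrm{Step}(\beta,G,n)=\Pi\,\mathcal T_{\lambda(n)}(\beta-\eta G),\qquad\lambda(n)=C_\lambda\sqrt{\ell/n}.
\]
The constants $\eta>0$ and $\omega\in(0,1)$ are given in Lemma \ref{le:step}, and $C_\lambda,C_\pi$ are large constants. Set
\begin{gather*}
T=\lceil\log N/\log(1/\omega)\rceil,\qquad n_t=N/(4t^2),\\
\delta_i=\min\{1,\ \tau+\sqrt{s\ell^3/i}\},\qquad
\pi_i=\min\{1,\ C_\pi\ell^{q+3}(\delta_i^{2q+2}+N^{-1})\}.
\end{gather*}

\noindent\textbf{Step 1:} Give each arriving observation an independent label. The label is $t\in[T]$ with probability $n_t/N$, and $0$ with the remaining probability, which exceeds $1/2$. Let $F_t$ be the set of indices with label $t$.

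\noindent\textbf{Step 2:} Divide the observations with label $0$ into consecutive epochs of sizes $n'_e=\lceil s\ell\omega^{-e}\rceil$, $e\ge0$. Start the pilot at $\gamma=0$. During epoch $e$, accumulate the average $\widehat G$ of the scores at $\gamma$. At its end, replace $\gamma$ by $\mathrm{Step}(\gamma,\widehat G,n'_e)$. Write $\gamma_i$ for the pilot after $i-1$ observations of the stream.

\noindent\textbf{Step 3:} If $i$ has label $t\ge1$, add $\Theta_i$ to the $t$-th accumulated polynomial. If also $\iota_i=1$, store the record $(i,t,X_i,\gamma_i)$. These summaries determine
\[
\widehat G_t(\beta)=\frac1{n_t}\sum_{i\in F_t}\Big\{\Theta_i(\beta)+\frac{\iota_i}{\pi_i}\Upsilon_i(\beta)\Big\}.
\]

\noindent\textbf{Step 4:} Put $\beta^{[T]}=\gamma_{N+1}$. For $t=T,\ldots,1$, compute $\beta^{[t-1]}=\mathrm{Step}(\beta^{[t]},\widehat G_t(\beta^{[t]}),n_t)$. Output $\widehat\beta=\beta^{[0]}$.

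\medskip
The procedure works with any batch sizes and runs in polynomial time for fixed $q$. Rounding is specified in Section \ref{sec:bits}.

\section{Non-asymptotic theory}
\subsection{General results}
Fix a constant $K\ge16$.
\begin{assumption}[Response family]\label{as:g}
For every $j\ge2$, $\sup_\zeta|g^{(j)}(\zeta)|<\infty$. We write $U=\sup g''$.
\end{assumption}
\begin{assumption}[Design]\label{as:x}
For every $i$, $\E X_i^\top X_i\succeq K^{-1}I_p$, and $\|X_i\theta\|_{\psi_2}\le K\|\theta\|$ for all $\theta\in\R^p$.
\end{assumption}
\begin{assumption}[Sparse target and bounded drift]\label{as:d}
There is $\bb\in\mathbb B$ with $\|\bb\|_0\le s$, $\sum_{i=1}^NG_i(\bb)=0$, and $\max_i\|\beta_i-\bb\|\le\tau\le1$.
\end{assumption}
Assumption \ref{as:g} is in force throughout, and covers linear and logistic regression. Under it, either $g$ is quadratic and the family is Gaussian, or no derivative of $g$ vanishes identically. Let $\mathcal P(s,\tau)$ be the class of stream laws satisfying Assumptions \ref{as:x} and \ref{as:d}. The target is unique, because the pooled population loss is strictly convex.

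We begin with the lower bound.
\begin{theorem}[Lower bound of order $r$]\label{th:lower}
Fix $r\ge1$ with $g^{(r+1)}\not\equiv0$. Let $R\ge1$, $s\ge r+2$, $p\ge Cs$ and $N\tau^{2r}\ge CR^2s$. Suppose that $3$ divides $N$ and that some batch ends at observation $N/3$. If an $m$-bit learner satisfies
\[
\PP\big(\|\widehat\beta-\bb\|^2\le Rs/N\big)\ge3/4
\]
for every stream in $\mathcal P(s,\tau)$ with $\bb_{\min}\ge\sqrt{R/N}$, then
\[
m\ \ge\ \frac{c}{R}\,\min\Big\{p^{r+1},\ \frac{pN\tau^{2r}}{R^2}\Big\}.
\]
\end{theorem}
The hard streams consist of three i.i.d.\ segments of equal length. The bound remains valid if the support of $\bb$ is revealed once the first segment has been compressed. For the oracle rate, that is, for constant $R$, it loses no logarithmic factor.

\begin{theorem}[Upper bound of order $q$]\label{th:upper}
Fix $q\ge0$ and let $N\ge C\ell^3$. The procedure of Section \ref{sec:alg} can be run with
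\[
C\ell^{q+8}\big(p^{q+1}+pN\tau^{2q+2}+ps\big)
\]
bits. For the Gaussian family with $q=1$, $C\ell^2p^2$ bits suffice. For every stream in $\mathcal P(s,\tau)$:
\begin{enumerate}
\item $\E\|\widehat\beta-\bb\|^2\le C_0\,s\ell/N$;
\item if $\bb_{\min}\ge C_0(\log\ell)\sqrt{\ell/N}$, then $\E\|\widehat\beta-\bb\|^2\le C_0\,s/N$.
\end{enumerate}
Here $C_0$ depends only on $g$, $K$ and $q$.
\end{theorem}

The two bounds meet when $r$ and $q$ are optimized. Define
\[
\mathcal M=\begin{cases}\min\{p^2,\ pN\tau^2\}&\text{for the Gaussian family},\\[2pt]
\max_{r\ge1}\min\{p^{r+1},\ pN\tau^{2r}\}&\text{for every other family}.\end{cases}
\]
\begin{theorem}[Memory staircase]\label{th:stair}
Fix an integer $\nu\ge1$ and a constant $C_0$ for which Theorem \ref{th:upper} holds for all $q\le\nu$. Suppose that $N\le p^\nu$, $s\ge\nu+2$ and $\min\{p,N\tau^2\}\ge Cs\ell^3$, and that some batch ends at observation $N/3$. Let $m^*$ be the least $m$ for which an $m$-bit learner satisfies conclusion 1 of Theorem \ref{th:upper} throughout $\mathcal P(s,\tau)$. Then
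\[
c\,\ell^{-4}\mathcal M\ \le\ m^*\ \le\ C\,\ell^{\nu+8}\mathcal M .
\]
The same holds with conclusion 2 in place of conclusion 1.
\end{theorem}
For a non-Gaussian family, the staircase alternates between slopes and plateaus:
\[
\mathcal M=\begin{cases}
pN\tau^{2r},&(p^{r-1}/N)^{1/(2r)}\le\tau\le(p^r/N)^{1/(2r)},\\[2pt]
p^{r+1},&(p^r/N)^{1/(2r)}\le\tau\le(p^r/N)^{1/(2r+2)}.
\end{cases}
\]
On a slope the sampled records dominate the optimal summary. On a plateau the derivative tensor of order $r+1$ does.

A lower bound on $N\tau^2$ is needed for such a result. When $N\tau^2\le s\ell$, inequality \eqref{eq:pilot} below shows that the pilot alone has error $O(\sqrt{s\ell/N})$, and it uses only $O(p\ell)$ bits.

\subsection{Linear and logistic examples}
\paragraph{Linear regression}
Take three equal batches, $3\le s\le p/C$, $N\ge Cp\log^2p$ and $\tau=1$. Every stream in $\mathcal P(s,1)$ satisfies the hypotheses of \eqref{eq:source} with probability at least $3/4$. Indeed, the eigenvalues of the three sample second-moment matrices are bounded above and below, because $N\ge Cp$. Bernstein's inequality allows $\alpha_1=\alpha_2=CN$ and $\alpha_3=C\sqrt{N\log p}$. The Taylor remainders vanish, so \eqref{eq:pec} holds.

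Any algorithm with the guarantee \eqref{eq:source} therefore meets the requirement of Theorem \ref{th:lower} with $r=1$ and $R\asymp\log p$. \textbf{It must store $\Omega(p^2/\log p)$ bits.} Sparsity cannot reduce the storage of AD-IHT by more than logarithmic factors.

\paragraph{Logistic regression}
With $q=1$, Theorem \ref{th:upper} gives the full-data and oracle rates in $O(\ell^9p^2)$ bits whenever
\[
N\tau^4\lesssim p .
\]
This weakens \eqref{eq:old} by a factor $ps/\log p$.

The exponent of $p$ cannot be raised. Suppose that $N\tau^4\ge p^{1+\delta}$ for a fixed $\delta\in(0,1]$, and that $4\le s\le p/C$. Apply Theorem \ref{th:lower} with $r=2$ and $R=p^{\delta/5}$. For large $p$, every learner with at most $p^{2+\delta/4}$ bits has, on some stream, squared error above $p^{\delta/5}s/N$ with probability more than $1/4$.

Finally, if $\tau$ is a constant and $N\le p^\nu$, the choice $r=\nu$ gives $\mathcal M\asymp Np$. In that case no summary is substantially shorter than the data.

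\section{Discussion}
The Hessian has the optimal size for logistic regression in the window $(p/N)^{1/2}\lesssim\tau\lesssim(p/N)^{1/4}$, up to logarithms. Below the window one can store less, and above it one must store more. In particular, some restriction on early errors, such as \eqref{eq:pec}, is unavoidable for any method with quadratic storage.

The lower bound uses drift, batch coefficients that need not be sparse, and general sub-Gaussian designs with an intercept. It limits the general theory of \citet{LLYY26}, and does not apply to their GLM example with a common coefficient. Our algorithm takes $N$, $s$ and $\tau$ as inputs, and its signal condition for the oracle rate carries an extra factor $\log\ell$. Assumption \ref{as:g} excludes Poisson regression. We have not determined the exact logarithmic factors in $m^*$, or the exact risk when $m$ is polynomially smaller than $m^*$.

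\section{Proof of Theorem \ref{th:lower}}
\paragraph{Proof sketch}
The first segment hides many independent Gaussian vectors in the mixed moments of order $r+1$ of its design. The target differs from that segment's coefficient by order $\tau$ in $r$ random coordinates. This brings one hidden vector $W$ into the pooled score. The target also has a small random part $v$.

The third segment essentially reveals only a linear combination of $W$, $v$ and a noise vector $w$ introduced by the second segment. The noise prevents the learner from separating $v$ from $W$ by a short hash of $W$. So the learner needs many bits about $W$, and it must store them before it knows which vector is $W$. This combines the ideas behind the index and gap-$\ell_\infty$ problems of communication complexity \citep{KNR99,BJKS04}.

\medskip
We use two standard facts about a uniform vector $u$ on a cube $[-1,1]^n$. For smooth positive $F$,
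\begin{equation}\label{eq:lsi}
\mathrm{Ent}(F):=\E F\log F-\E F\log\E F\le\tfrac12\E\big[\|\nabla F\|^2/F\big].
\end{equation}
Also, a centred $\epsilon$-Lipschitz function of $u$ is sub-Gaussian with variance proxy $\epsilon^2$. Both follow from their Gaussian versions \citep[Theorems 5.4 and 5.5]{BLM13}, because $u$ is a $1$-Lipschitz image of a standard Gaussian vector.

\subsection{Parameters and designs}
We will choose $c_1$ small, then $c_2\le c_1$ small, then $C_1\ge16$ large, and finally the constants in the theorem. The generic constants $c,C$ within this proof do not depend on $c_1,c_2,C_1$. Put
\[
R_1=C_1R,\qquad a=\sqrt{R_1/N},\qquad\epsilon=R_1^{-1/2}\le1/4,\qquad\rho=c_1\tau .
\]
Since $g$ is analytic, there is $\zeta_0\in[1/2,1]$ with $g^{(r+1)}(\zeta_0)\ne0$. Let $u_1,\ldots,u_r$ be independent and uniform on $[-1,1]$. Integrating by parts in each variable gives
\[
\kappa:=\E\Big[u_1\cdots u_r\,g'\Big(\zeta_0+\rho\sum_ju_j\Big)\Big]
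=\rho^r\,\E\Big[g^{(r+1)}\Big(\zeta_0+\rho\sum_ju_j\Big)\prod_j\frac{1-u_j^2}2\Big].
\]
Hence $|\kappa|\ge c\rho^r$ for small $c_1$. Define
\begin{gather*}
p_0=\Big\lfloor\frac{p-1}{r+1}\Big\rfloor,\qquad k_0=\min\Big\{p_0^r,\ \frac{c_2^2N\tau^{2r}}{R_1^2}\Big\},\qquad d=\lfloor\min\{p_0,k_0\}\rfloor,\\
d'=\lfloor k_0/d\rfloor,\qquad k=dd',\qquad L=\lfloor p_0/d\rfloor .
\end{gather*}
The hypotheses give $d\ge s$. If $k_0<p_0$ then $d'=1$, and otherwise $d=p_0$. In both cases $1\le d'\le d^{r-1}$. Moreover,
\begin{equation}\label{eq:sizes}
dkL\ge p_0k_0/4,\qquad a\sqrt s\le a\sqrt d\le a\sqrt k\le c_2\epsilon\tau^r .
\end{equation}
In particular, $d\le a^{-2}\le N$.

Let $\mathcal H\subset\mathbb Z_d^r$ be a union of $d'$ cosets of the diagonal subgroup, so that $|\mathcal H|=k$. For $u\in[-1,1]^{r\times d}$, define $\chi(u)\in\R^{\mathcal H}$ by $\chi_{\mathbf i}(u)=\prod_{j=1}^ru_{j,i_j}$. Each variable occurs in exactly $d'$ of these monomials.

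Let $A^1,\ldots,A^L\in\R^{d\times\mathcal H}$ have independent $N(0,a^2/\kappa^2)$ entries. Call $A^l$ \emph{tame} if $u\mapsto A^l\chi(u)$ is $\epsilon$-Lipschitz on the cube. By Lemma \ref{le:poly} and \eqref{eq:sizes}, the Lipschitz constant is at most $Ca\sqrt k/|\kappa|\le Cc_2c_1^{-r}\epsilon$ with probability at least $0.99$. For small $c_2$, each $A^l$ is therefore tame with at least this probability. Put $\widetilde A^l=A^l$ if $A^l$ is tame, and $\widetilde A^l=0$ otherwise.

The design law $Q_A$ is the law of
\[
X=(1,\ u^1,z^1,\ \ldots,\ u^L,z^L,\ \varepsilon'),\qquad z^l=\widetilde A^l\chi(u^l)+\varepsilon^l .
\]
Here the $u^l$ are uniform on $[-1,1]^{r\times d}$, the $\varepsilon^l\in\R^d$ and the padding $\varepsilon'$ are standard Gaussian, and all are independent. Let $X^0\sim Q_0$ be the same vector with all matrices set to zero.

The variable $(X-X^0)\theta$ is a centred $\epsilon\|\theta\|$-Lipschitz function of $(u^l)_l$. It is therefore sub-Gaussian, and
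\begin{equation}\label{eq:close}
\|(X-X^0)\theta\|_{L_2}\le\epsilon\|\theta\|.
\end{equation}
Also $I_p/3\preceq\E (X^0)^\top X^0\preceq I_p$. The triangle inequality now gives $\|X\theta\|_{L_2}\ge\|\theta\|/4$ and $\|X\theta\|_{\psi_2}\le4\|\theta\|$. So $Q_A$ and $Q_0$ satisfy Assumption \ref{as:x}.

\subsection{The three segments}
Put $s_0=s-r-1\ge s/(r+2)$. Draw the following independently of each other and of $A$:
\begin{itemize}
\item a uniform index $J=(l,\mathbf i)\in[L]\times\mathcal H$;
\item a uniform subset $S\subset[d]$ of size $s_0$;
\item a uniform vector $v_S\in[a,3a]^{s_0}$, placed on $S$ and extended by zero to $v\in\R^d$;
\item a noise vector $w\sim N(0,I_d/N)$.
\end{itemize}
Let $W=\kappa A^l_{\cdot\mathbf i}\sim N(0,a^2I_d)$. We embed $\R^d$ in $\R^p$ as the coordinates of $z^l$. Let $\mathbf e_0$ be the intercept direction, and define $\bo$ and the target by
\[
X\bo=\zeta_0+\rho\sum_{j=1}^ru^l_{j,i_j},\qquad\bb=\bo+v .
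\]
For small $c_1$ we have $|X\bo|\le2$, $\|\bo\|\le2$ and $\|\bb\|\le3$. The target has exactly $s$ nonzero entries, each at least $a\ge\sqrt{R/N}$.

Write $\Psi_A(\beta)=\E_{Q_A}[X^\top g'(X\beta)]$ and $\Psi=\Psi_0$. All covariates other than the intercept are centred, so $\Psi_A(\zeta_0\mathbf e_0)=\Psi(\zeta_0\mathbf e_0)$. Define
\[
\Gamma(y)=\mathop{\rm argmin}_{\|\beta\|\le3}\ \{\E_{Q_0}g(X\beta)-\langle y,\beta\rangle\}.
\]
By Lemma \ref{le:curv} the objective is $\mu$-strongly convex on this ball, so $\Gamma$ is $\mu^{-1}$-Lipschitz. Also $\Gamma(\Psi(\bo))=\bo$. If $\|y-\Psi(\bo)\|<\mu$, the minimizer is therefore interior, and $\Psi(\Gamma(y))=y$.

Set $t_*=\sqrt{d/N}$ and
\[
\mathcal E=\big\{A^l\text{ is tame},\ \ \|W\|\le10a\sqrt d,\ \ \big|\|w\|-t_*\big|\le20/\sqrt N\big\}.
\]
Since $\E(\|w\|-t_*)^2\le2/N$, Markov's inequality gives $\PP(\mathcal E)\ge0.97$. The segments $D_1,D_2,D_3$ each contain $N/3$ i.i.d.\ observations, with the following designs and coefficients:
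\[
D_1:\ (Q_A,\ \zeta_0\mathbf e_0),\qquad D_2:\ (Q_0,\ \bo+w),\qquad D_3:\ (Q_0,\ \beta^{(3)}).
\]
On $\mathcal E$ we take $\beta^{(3)}=\Gamma(y)$, where
\begin{equation}\label{eq:y}
y=\Psi_A(\bb)-\Psi(\zeta_0\mathbf e_0)+2\Psi(\bb)-\Psi(\bo+w).
\end{equation}
Off $\mathcal E$ we take $\beta^{(3)}=\Gamma(y^*)$, with $y^*$ defined in \eqref{eq:ystar} below.

\subsection{Decomposition of the pooled score}
The estimates in this subsection hold on $\mathcal E$. If $\mathbf i'\ne\mathbf i$, the monomial $\chi_{\mathbf i'}(u^l)$ contains a centred variable that does not occur in $X\bo$. It is therefore uncorrelated with $g'(X\bo)$, and so are all monomials from other blocks. Hence
\[
\Psi_A(\bo)=\Psi(\bo)+W .
\]
Let $\varepsilon_0\sim N(0,1)$ be independent of $X$, and put $h(t)=\E g''(X\bo+t\varepsilon_0)$. For a unit vector $\theta$, Taylor's theorem and \eqref{eq:close} give
\begin{align*}
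\langle\theta,\Psi_A(\bo+v)-\Psi_A(\bo)\rangle
&=\E[(X\theta)(Xv)g''(X\bo)]+O(\|v\|^2)\\
&=\E[(X^0\theta)(X^0v)g''(X^0\bo)]+O(\epsilon\|v\|+\|v\|^2).
\end{align*}
The last expectation equals $h(0)\langle\theta,v\rangle$, because $X^0v=\langle\varepsilon^l,v\rangle$. By \eqref{eq:sizes}, $\|v\|\le3a\sqrt s\le3\epsilon$, and $\epsilon\|v\|\le3\sqrt{s/N}$. The same calculation applies with $A=0$. Thus, in Euclidean norm,
\begin{equation}\label{eq:exp1}
\begin{aligned}
\Psi_A(\bb)&=\Psi(\bo)+W+h(0)v+O(\sqrt{s/N}),\\
\Psi(\bb)&=\Psi(\bo)+h(0)v+O(\sqrt{s/N}).
\end{aligned}
\end{equation}

Next, Gaussian integration by parts gives the exact identity
\[
\Psi(\bo+w)=\varphi(\|w\|)+h(\|w\|)w,\qquad\varphi(t)=\E[\widetilde X^\top g'(X\bo+t\varepsilon_0)],
\]
where $\widetilde X$ is $X^0$ with its Gaussian coordinates set to zero. The function $h$ is Lipschitz because $g'''$ is bounded. The function $\varphi$ is $U$-Lipschitz, as one sees by testing against unit vectors. Put $h_*=h(t_*)$. Since $t_*\le1$, we have $c\le h_*\le U$. On $\mathcal E$ it follows that
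\begin{equation}\label{eq:exp2}
\Psi(\bo+w)=\varphi(t_*)+h_*w+O(N^{-1/2}).
\end{equation}
Define, on the whole probability space,
\begin{equation}\label{eq:ystar}
Z=W-h_*w,\qquad B=Z+3h(0)v,\qquad y^*=3\Psi(\bo)-\Psi(\zeta_0\mathbf e_0)-\varphi(t_*)+B .
\end{equation}
Then $y^*$ is a function of $(J,B)$. By \eqref{eq:y}--\eqref{eq:exp2},
\begin{equation}\label{eq:leak}
\|y-y^*\|\le C\sqrt{s/N}\qquad\text{on }\mathcal E .
\end{equation}

\paragraph{Membership in the class}
On $\mathcal E$, each of $\|v\|$, $\|w\|$, $\|W\|$, $t_*$ and $\sqrt{s/N}$ is at most $Cc_2\tau$, by \eqref{eq:sizes}. Also $\varphi(0)=\Psi(\bo)$ and $\|\Psi(\bo)-\Psi(\zeta_0\mathbf e_0)\|\le Cc_1\tau$. Hence $\|y-\Psi(\bo)\|\le Cc_1\tau$.

For small $c_1$ this implies $\Psi(\beta^{(3)})=y$, and all three coefficients lie within $\tau$ of $\bb$. By \eqref{eq:y},
\[
\frac3N\sum_iG_i(\bb)=\{\Psi_A(\bb)-\Psi_A(\zeta_0\mathbf e_0)\}+\{\Psi(\bb)-\Psi(\bo+w)\}+\{\Psi(\bb)-y\}=0 .
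\]
So on $\mathcal E$ the stream belongs to $\mathcal P(s,\tau)$ and has target $\bb$.

\subsection{Information bound}
Averaged over the construction, the learner succeeds with probability at least $0.97\cdot3/4>0.7$. Fix a value of its seed for which this remains true. Let $\sM$ be the state after $D_1$, and put $\mathcal F=(J,\sM,D_2)$. The output is a function of $\mathcal O=(\mathcal F,S,D_3)$.

The pair $(\mathcal F,Z)$ is independent of $(S,v_S)$. By the chain rule,
\begin{equation}\label{eq:chain}
\MI(v_S;\mathcal O)\le\MI(v_S;B\mid\mathcal F,S)+\MI(v_S;D_3\mid\mathcal F,S,B).
\end{equation}

\paragraph{The third segment}
Under the design $Q_0$, the Kullback--Leibler divergence between single observations with coefficients $\beta$ and $\beta'$ is at most $U\|\beta-\beta'\|^2/2$. Compare the law of $D_3$, given all the latent variables, with the law that has coefficient $\Gamma(y^*)$. The latter depends only on $(J,B)$. Hence, by \eqref{eq:leak},
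\begin{equation}\label{eq:third}
\MI(v_S;D_3\mid\mathcal F,S,B)\le\frac{NU}{6\mu^2}\,\E\big[\mathbf 1_{\mathcal E}\|y-y^*\|^2\big]\le Cs .
\end{equation}

\paragraph{The stored state}
The $Lk$ columns of $A^1,\ldots,A^L$ are independent, and $J$ is independent of $(A,\sM)$. Therefore
\[
\MI(W;\sM\mid J)\le\frac{\MI(A;\sM)}{Lk}\le\frac m{Lk}.
\]
Let $f$ be the conditional density of $Z$ given $\mathcal F$. Condition on $J$ and on the covariates of $D_2$, which are independent of $(J,A,\sM,w)$. Let $\mathbf z$ be the $(N/3)\times d$ standard Gaussian matrix formed by their $z^l$ coordinates. The vector $w$ and the responses of $D_2$ are then jointly independent of $(W,\sM)$.

Given these responses, the negative log-density of $-h_*w$ is strongly convex, with Hessian at most
\[
\Lambda I_d,\qquad\Lambda=h_*^{-2}(N+U\|\mathbf z\|^2).
\]
We have $\E[\Lambda\mid J]\le C(N+d)\le CN$ and $a^{-2}\le N$. Applying Lemma \ref{le:fisher} conditionally and then averaging gives
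\begin{equation}\label{eq:fisher}
\E\|\nabla\log f(Z)\|^2\le\frac{2d}{a^2}+\frac{CNm}{Lk}.
\end{equation}

We pass from Fisher information to mutual information by the log-Sobolev argument of \citet{ALPC19}. Given $(\mathcal F,S,v_S)$, the density of $B$ is $x\mapsto f(x-3h(0)v)$. Apply \eqref{eq:lsi}, rescaled to $[a,3a]^{s_0}$, for each $x$:
\[
\MI(v_S;B\mid\mathcal F,S)=\E\int\mathrm{Ent}_{v_S}\big\{f(x-3h(0)v)\big\}\,dx
\le\frac{9U^2a^2}2\,\E\sum_{j\in S}\{\partial_j\log f(Z)\}^2 .
\]
The set $S$ is uniform and independent of $(\mathcal F,Z)$. So the last expectation is $s_0/d$ times the left side of \eqref{eq:fisher}. Since $Na^2=R_1$, combining \eqref{eq:chain}--\eqref{eq:fisher} yields
\begin{equation}\label{eq:info}
\MI(v_S;\mathcal O)\le Cs_0\Big(1+\frac{R_1m}{dkL}\Big).
\end{equation}

\subsection{Conclusion}
A ball of radius $x$ in $\R^{s_0}$ has volume at most $(2\pi ex^2/s_0)^{s_0/2}$, and $v_S$ has density $(2a)^{-s_0}$. So any fixed ball of radius $\sqrt{Rs/N}$ contains $v_S$ with probability at most $\{5(r+2)/C_1\}^{s_0/2}$.

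When the learner succeeds, $v_S$ lies in such a ball, with a centre determined by $\mathcal O$. Apply the data processing inequality to this event, under the joint law of $(v_S,\mathcal O)$ and under the product of the marginals. This gives
\[
0.7\cdot\frac{s_0}2\log\frac{C_1}{5(r+2)}\le\MI(v_S;\mathcal O)+\log2 .
\]
The constant in \eqref{eq:info} does not depend on $C_1$. For large $C_1$, the two inequalities force $m>dkL/R_1$. By \eqref{eq:sizes}, $m>p_0k_0/(4R_1)$, which proves Theorem \ref{th:lower}.\qed

\section{Proof of Theorems \ref{th:upper} and \ref{th:stair}}
Here ``with high probability'' means with failure probability at most $C(pN)^{-2}$, conditionally where indicated. We use $O(N)$ such events. Since $\|\widehat\beta-\bb\|\le2K$ always, their failure adds $O(1/N)$ to the mean squared error. Bernstein's inequality is used in its bounded and sub-exponential forms \citep[Section 2.8]{V18}.

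\subsection{Labels and pilot}
Put $\bar G_t=n_t^{-1}\sum_{i\in F_t}G_i$ for $t\in[T]$. Lemma \ref{le:curv} gives $\|G_i(\bb)\|\le\bar\mu\tau$. Because the pooled score vanishes,
\[
\bar G_t(\bb)=\frac1{n_t}\sum_{i=1}^N\Big\{\mathbf 1(i\in F_t)-\frac{n_t}N\Big\}G_i(\bb).
\]
Each coordinate therefore has second moment at most $C/n_t$.

The condition $N\ge C\ell^3$ ensures $n_t\ge C\ell$. By Bernstein's inequality, with high probability the following hold for all $t\in[T]$ and $i\le N+1$:
\begin{equation}\label{eq:labels}
\frac{n_t}2\le|F_t|\le2n_t,\qquad\|\bar G_t(\bb)\|_\infty\le C\sqrt{\ell/n_t},\qquad|F_0\cap[i-1]|\ge\frac i4-C\ell .
\end{equation}

Condition on the labels and on the pilot epochs before epoch $e$. By Lemma \ref{le:curv}, the average score in epoch $e$ is, with high probability, within $C\sqrt{\ell/n'_e}$ of its mean in sup norm. The average population score of that epoch at $\bb$ has Euclidean norm at most $\bar\mu\tau$.

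Let $x_e$ be the pilot error at the start of epoch $e$. For large $C_\lambda$, Lemma \ref{le:step} gives $x_{e+1}\le\omega x_e+C(\tau+\omega^{e/2})$. Since $x_0\le K$, we get $x_e\le C(\tau+\omega^{e/2})$. If exactly $e$ epochs are complete after $i-1$ observations, then \eqref{eq:labels} gives $i\le Cs\ell\omega^{-e}$. Hence
\begin{equation}\label{eq:pilot}
\|\gamma_i-\bb\|\le C\big(\tau+\sqrt{s\ell/i}\big)\qquad\text{for all }i\le N+1 .
\end{equation}

\subsection{Decomposition of the gradient update}
Write $\widehat G_t(\beta^{[t]})=\bar G_t(\beta^{[t]})-\bar G_t(\bb)+\xi_t$, where $\xi_t=\bar G_t(\bb)+\xi'_t+\xi''_t$ and
\[
\xi'_t=\frac1{n_t}\sum_{i\in F_t}(\nabla f_i-G_i)(\beta^{[t]}),\qquad
\xi''_t=\frac1{n_t}\sum_{i\in F_t}\Big(\frac{\iota_i}{\pi_i}-1\Big)\Upsilon_i(\beta^{[t]}).
\]
Condition on all labels, and on the observations and coins with label $0$ or a label greater than $t$. This fixes $\beta^{[t]}$ and all $\gamma_i$. The observations in $F_t$ remain independent with their original laws.

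\paragraph{Statistical error}
By Lemma \ref{le:curv} and \eqref{eq:labels}, each coordinate of $\xi'_t$ has second moment at most $C/n_t$. With high probability, $\|\xi'_t\|_\infty\le C\sqrt{\ell/n_t}$.

\paragraph{Sampling error}
We prove by downward induction on $t$ that, with high probability,
\begin{equation}\label{eq:samp}
\|\xi''_t\|_\infty\le n_t^{-1/2}.
\end{equation}
Whenever this holds, $\|\xi_t\|_\infty\le C\sqrt{\ell/n_t}$. So Lemma \ref{le:step} applies, with a choice of $C_\lambda$ that does not depend on $C_\pi$, and gives
\begin{equation}\label{eq:rec}
\|\beta^{[t-1]}-\bb\|\le\omega\|\beta^{[t]}-\bb\|+C\|(\xi_t)_{\bar S}\|+\vartheta(H\lambda(n_t)).
\end{equation}
The last two terms are at most $C\sqrt{s\ell/n_t}\le C\sqrt{s\ell^3/N}$.

Suppose that \eqref{eq:samp} holds for all indices greater than $t$. Then \eqref{eq:rec}, \eqref{eq:pilot} and the boundedness of $\mathbb B$ give $\|\beta^{[t]}-\gamma_i\|\le C\delta_i$ for all $i\le N$. The constant does not depend on $C_\pi$. With high probability, every $i\in F_t$ then satisfies $\|X_i\|_\infty\le C\sqrt\ell$ and $|X_i(\beta^{[t]}-\gamma_i)|\le C\sqrt\ell\,\delta_i$. By Taylor's theorem,
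\[
\|\Upsilon_i(\beta^{[t]})\|_\infty\le C\ell^{(q+2)/2}\delta_i^{q+1}.
\]
Now condition also on the observations in $F_t$, leaving only their coins random. Terms with $\pi_i=1$ vanish. For the others, $\pi_i\ge C_\pi\ell^{q+3}\max\{\delta_i^{2q+2},\ \delta_i^{q+1}/\sqrt N\}$.

In each coordinate, a summand of $n_t\xi''_t$ therefore has variance at most $C/(C_\pi\ell)$. Its magnitude is at most $C\sqrt N/(C_\pi\ell^2)\le C\sqrt{n_t}/(C_\pi\ell)$. Bernstein's inequality gives
\[
n_t\|\xi''_t\|_\infty\le C\sqrt{n_t}\,(C_\pi^{-1/2}+C_\pi^{-1})
\]
with high probability. For large $C_\pi$ this is \eqref{eq:samp}.

\paragraph{Error bound}
Unroll \eqref{eq:rec}. On the events above, $\|(\xi_t)_{\bar S}\|$ has $L_2$ norm at most $C\sqrt{s/n_t}=2Ct\sqrt{s/N}$. Minkowski's inequality and $\omega^T\le1/N$ yield
\[
\big(\E\|\widehat\beta-\bb\|^2\big)^{1/2}\le C\sqrt{s/N}+\sum_{t=1}^T\omega^{t-1}\vartheta\big(2HC_\lambda t\sqrt{\ell/N}\big).
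\]
Since $\vartheta(x)\le\sqrt s\,x$, conclusion 1 follows. Next choose $t_1\le C\log\ell$ with $\sum_{t>t_1}t\omega^{t-1}\le\ell^{-1/2}$. Under the signal condition, the terms with $t\le t_1$ vanish. This proves conclusion 2.

\subsection{Counting bits}\label{sec:bits}
The pilot and the polynomials use $O(\ell p^{q+1})$ numbers. We have $\delta_i^{2q+2}\le C\tau^{2q+2}+C\min\{1,s\ell^3/i\}$. So with high probability the number of records is at most $C\ell^{q+3}(N\tau^{2q+2}+s\ell^4)$. Each record has $O(p)$ entries. For the Gaussian family with $q=1$, $\Upsilon_i=0$ and no records are needed.

Round every stored number toward zero, at each update, to a multiple of $(pN)^{-C'}$. The learner stops and returns $0$ if a number exceeds $(pN)^{C'}$ in magnitude, or if the record count exceeds the bound above. Each number then takes $O(\ell)$ bits, and the stated memory bounds hold surely.

With high probability, all $|X_{ij}|$ and $|Y_i|$ are at most $pN$. On this event, the stored numbers are bounded by a fixed power of $pN$. So are the derivatives of the evaluated gradients with respect to the stored real numbers, uniformly over $\mathbb B$. For large $C'$ there is no overflow, and rounding changes each gradient and each pilot update by at most $1/N$ in Euclidean norm.

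These errors are absorbed by the bounds above. The conditioning arguments are unchanged, since each label has its own accumulators. This completes the proof of Theorem \ref{th:upper}.\qed

\subsection{Proof of Theorem \ref{th:stair}}
For $r\ge\nu$ we have $N\tau^{2r}\le p^r$, so the maximum defining $\mathcal M$ is attained at some $r\le\nu$. In the Gaussian case take $r=1$. This $r$ satisfies
\[
N\tau^{2r}\ge\mathcal M/p\ge\min\{p,N\tau^2\}\ge Cs\ell^3 .
\]
By Markov's inequality, either conclusion of Theorem \ref{th:upper} implies the requirement of Theorem \ref{th:lower} with $R\asymp\ell\log^2\ell$. Since $R^2\lesssim\ell^3$ and $R^3\lesssim\ell^4$, that theorem applies and gives $m^*\ge c\mathcal M/\ell^4$.

For the upper bound, let $q\le\nu$ be the largest nonnegative integer with $p^q\le N\tau^{2q}$. Then $N\tau^{2q+2}<p^{q+1}$. For a non-Gaussian family, each of $p^{q+1}$, $pN\tau^{2q+2}$ and $ps$ is therefore at most $\mathcal M$. For the Gaussian family, use $q=0$ if $N\tau^2<p$, and $q=1$ otherwise. Theorem \ref{th:upper} completes the proof.\qed

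\section{Technical lemmas}
\begin{lemma}[Curvature and tails]\label{le:curv}
There are constants $0<\mu\le\bar\mu$ such that every design satisfying Assumption \ref{as:x} has
\[
\E[X^\top Xg''(X\beta)]\preceq\bar\mu I_p\quad(\beta\in\R^p),\qquad
\E[X^\top Xg''(X\beta)]\succeq\mu I_p\quad(\beta\in\mathbb B).
\]
For a stream in $\mathcal P(s,\tau)$ and $\beta\in\mathbb B$, each coordinate of $\nabla f_i(\beta)$ has $\psi_1$ norm at most $C$.
\end{lemma}
\begin{proof}
The upper bound follows from $g''\le U$. For unit $\theta$ and $\beta\in\mathbb B$, the Cauchy--Schwarz inequality gives $\E[(X\theta)^2\mathbf 1(|X\beta|>x)]\le1/(2K)$ for a constant $x=x(K)$. So we may take $\mu=\min_{|\zeta|\le x}g''(\zeta)/(2K)$.

Since $g''\le U$, the noise $Y_i-g'(X_i\beta_i)$ is conditionally sub-Gaussian with variance proxy $U$. Also $|g'(X_i\beta)-g'(X_i\beta_i)|\le U|X_i(\beta-\beta_i)|$ and $\|\beta-\beta_i\|\le2K+1$. Each score coordinate is thus a product of two variables with bounded $\psi_2$ norms.
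\end{proof}

\begin{lemma}[One thresholding step]\label{le:step}
Put $\eta=1/(2\bar\mu)$, $H=8\bar\mu/\mu$, $\omega=(H-2)/(H-1)$, and
\[
\vartheta(x)=\Big\{\sum_j\bb_j^2\,\mathbf 1(|\bb_j|<x)\Big\}^{1/2}.
\]
Let $\bar G$ be a nonnegative combination of the $G_i$ with total weight in $[1/2,2]$. Suppose that $\beta\in\mathbb B$ and $\widehat G=\bar G(\beta)-\bar G(\bb)+b+\xi$, with $\eta\|\xi\|_\infty\le\lambda/H$. Then
\[
\|\Pi\,\mathcal T_\lambda(\beta-\eta\widehat G)-\bb\|\le\omega\|\beta-\bb\|+C(\|b\|+\|\xi_{\bar S}\|)+\vartheta(H\lambda).
\]
\end{lemma}
\begin{proof}
Write $x=\beta-\eta\widehat G=\bb+\Delta-\eta\xi$. By Lemma \ref{le:curv}, $\|\Delta\|\le(1-2/H)\|\beta-\bb\|+\eta\|b\|$. Put $H'=H/(H-1)$, and consider the error of $\mathcal T_\lambda(x)$ in coordinate $j$.
\begin{itemize}
\item If $j\notin\bar S$ is removed, the error is zero. If it is kept, then $\eta|\xi_j|\le|x_j|/H$, so the error is $|x_j|\le H'|\Delta_j|$.
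\item If $j\in\bar S$ is kept, the error is $|\Delta_j-\eta\xi_j|$.
\item If $j\in\bar S$ is removed and $|\bb_j|\ge H\lambda$, then $|x_j|\le|\bb_j|/H$, so the error is $|\bb_j|\le H'|\Delta_j-\eta\xi_j|$.
\end{itemize}
The remaining coordinates contribute at most $\vartheta(H\lambda)$ in norm. The total error is therefore at most $H'(\|\Delta\|+\eta\|\xi_{\bar S}\|)+\vartheta(H\lambda)$. Projection onto $\mathbb B$ does not increase it.
\end{proof}

\begin{lemma}[Random polynomial maps]\label{le:poly}
Let $A\in\R^{d\times\mathcal H}$ have independent $N(0,\sigma^2)$ entries. With probability at least $0.99$, the map $u\mapsto A\chi(u)$ is $C\sigma\sqrt k$-Lipschitz on $[-1,1]^{r\times d}$.
\end{lemma}
\begin{proof}
The Jacobian $A\nabla\chi(u)$ is affine in each coordinate of $u$ separately. Its norm is therefore largest at one of the $2^{rd}$ vertices. For a unit vector $x\in\R^{r\times d}$,
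\[
\|\nabla\chi(u)x\|^2\le\sum_{\mathbf i\in\mathcal H}\Big(\sum_{j=1}^r|x_{j,i_j}|\Big)^2\le rd' .
\]
So for unit $\theta\in\R^d$, the variable $\theta^\top A\nabla\chi(u)x$ is centred Gaussian with variance at most $rd'\sigma^2$.

Take $1/4$-nets of the two unit spheres, of sizes at most $9^d$ and $9^{rd}$. The spectral norm is at most twice the maximum over these nets. A union bound over the nets and the vertices gives the bound $C\sigma\sqrt{dd'}=C\sigma\sqrt k$.
\end{proof}

The last lemma adapts to shifts with side information the principle of \citet{BO21} that, for sub-Gaussian scores, Fisher information is controlled by mutual information.
\begin{lemma}[Fisher information of a stored state]\label{le:fisher}
Let $W\sim N(0,a^2I_d)$, let $\sM$ take finitely many values, and let $(\Xi,\mathsf Y)$ be independent of $(W,\sM)$. Suppose that, given $\mathsf Y$, the vector $\Xi$ has density $e^{-V}$, where $V$ is smooth and strongly convex with $\nabla^2V\preceq\Lambda I_d$ for a constant $\Lambda$. Then the conditional density $f$ of $Z=W+\Xi$ given $(\sM,\mathsf Y)$ satisfies
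\[
\E\|\nabla\log f(Z)\|^2\le2d/a^2+4(\Lambda+a^{-2})\,\MI(W;\sM).
\]
\end{lemma}
\begin{proof}
We have $f(z)=\E[e^{-V(z-W)}\mid\sM,\mathsf Y]$. The gradient of $e^{-V}$ is bounded, so we may differentiate under the expectation:
\[
\nabla\log f(Z)=-\E[\nabla V(Z-W)\mid Z,\sM,\mathsf Y].
\]
Given only $(Z,\mathsf Y)$, the density of $W$ is $f_0(x)\propto\exp\{-V(Z-x)-\|x\|^2/(2a^2)\}$. Put
\[
\zeta=\nabla\log f_0(W)=\nabla V(Z-W)-W/a^2,\qquad\Lambda'=\Lambda+a^{-2}.
\]
The Hessian bound gives $f_0(x+b)\ge f_0(x)\exp\{\langle b,\nabla\log f_0(x)\rangle-\Lambda'\|b\|^2/2\}$ for all $b\in\R^d$. Integrating over $x$ shows that
\[
\E[e^{\langle b,\zeta\rangle}\mid Z,\mathsf Y]\le e^{\Lambda'\|b\|^2/2}.
\]
The Donsker--Varadhan inequality, optimized over $b$, now gives
\[
\|\E[\zeta\mid Z,\sM,\mathsf Y]\|^2\le2\Lambda'\,\mathrm{KL}\big(P_{W\mid Z,\sM,\mathsf Y}\,\big\|\,P_{W\mid Z,\mathsf Y}\big).
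\]
The expected divergence is $\MI(W;\sM\mid Z,\mathsf Y)\le\MI(W,Z,\mathsf Y;\sM)=\MI(W;\sM)$. Finally, write $\nabla V(Z-W)=\zeta+W/a^2$, and use Jensen's inequality together with $\E\|W\|^2=da^2$.
\end{proof}

\end{document}
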